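\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}[section]
\renewcommand{\qedsymbol}{$\blacksquare$}

\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cvar}{\operatorname{CVaR}}
\newcommand{\VaR}{\operatorname{VaR}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\diag}{\operatorname{diag}}

\title{A Short Proof of Asymptotic Normality for\\
Bayesian Risk Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the large-sample behavior of the Bayesian Risk Markov
Decision Process (BRMDP) with a Dirichlet posterior and the Conditional Value
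at Risk (CVaR). \citet{wz25} showed that its value function is asymptotically
normal, with a downward shift of order $N^{-1/2}$ from the true value function.
We give a short proof of their theorem from textbook probability. An exact
identity expresses the error through one posterior CVaR per state, and the
Gamma representation of the Dirichlet distribution evaluates that CVaR to first
order. The resulting formula gives first consistency and then the limit law.
The proof needs no Bernstein--von Mises theorem, exponential concentration
bound, or reparametrization of the simplex. It covers zero transition
probabilities and data-dependent sample sizes, and it also yields the quantile
version of the theorem.
\end{abstract}

\section{Introduction}

In reinforcement learning, a policy is often evaluated in a model estimated
from limited data, and the evaluation inherits the errors of that model. Robust
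dynamic programming guards against these errors by using the least favorable
model in a prescribed set \citep{iyengar05}. The Bayesian Risk Markov Decision
Process (BRMDP) instead keeps a posterior distribution over models and applies
a risk measure, such as the Conditional Value at Risk (CVaR), in each Bellman
update.

How much pessimism does this introduce? The main theorem of
\citet[Section~3]{wz25} answers the question for a finite discounted model with
a Dirichlet posterior. With $N$ observed transitions, the gap between the
Bayesian risk value function and the true one, multiplied by $\sqrt N$, has a
normal limit with an explicit nonpositive mean. We reprove this theorem. The
regret bounds in their paper are separate results and are not treated here.

The paper makes two contributions.
\begin{enumerate}
\item We give a short, self-contained proof of the theorem. The idea is to
expand the posterior CVaR at the Bayesian risk value function itself. Although
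this vector depends on the data, it stays in a fixed ball, and by compactness
the expansion is uniform on that ball. This removes the remainder analysis that
takes up much of the original proof.
\item We show that the same argument handles transition matrices with zero
entries, sample sizes that depend on the observations, and a posterior quantile
in place of CVaR.
\end{enumerate}

\subsection*{Related Work}

Bayesian risk optimization goes back to \citet{zx15}, and its asymptotics to
\citet{wzz18}. Its sequential versions were developed by \citet{lrz22} and
\citet{wz23}. \citet{lobo23} studied a Bellman operator based on posterior
quantiles and wrote it, for a Gaussian posterior, as a mean minus a multiple of
a standard deviation. \citet{swz26} proved asymptotic normality for the quantile
BRMDP with data from one trajectory, treating the dependence by a martingale
central limit theorem. Corollary~\ref{cor} recovers their result.

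The closest work is \citet{wz25}, which contains the only earlier proof of the
CVaR theorem known to us. That proof splits the error into a leading term, a
linear term, and a remainder. Ours differs in three respects.
(a)~Their leading term is handled by Theorem~4.3 of \citet{wzz18}, which rests
on the Bernstein--von Mises theorem and on further work to pass from total
variation to CVaR. We prove the required posterior limit directly. Fisher
information never appears, so the true parameter may lie on the boundary of the
simplex.
(b)~Their remainder is bounded through two concentration lemmas and an event at
scale $N^{-1/4}$. Our identity has no such term.
(c)~They delete one coordinate of the transition vector and then check by
calculation that the variance does not depend on the deleted coordinate. We keep
all coordinates, and the variance appears in its final form.

The individual tools are classical. Normalized Gamma variables are the usual
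route to posterior normality for the Bayesian bootstrap and the Dirichlet
process; see \citet{lo87} and \citet{rv20}. Our identity \eqref{eq:identity} is
the CVaR form of a familiar perturbation identity for plug-in policy evaluation
\citep[see, e.g.,][]{pw19}. The treatment of random sample sizes is due to
\citet{anscombe52}, and its use for transition counts follows
\citet{billingsley61}. What we add is the arrangement of these tools into a
short proof.

\section{Bayesian Risk-Averse Policy Evaluation}

Let $(\calS,\calA,\calP,r,\gamma)$ be a Markov decision process with finitely
many states and actions, a known deterministic reward $r$, and discount factor
$\gamma\in(0,1)$. Fix a deterministic policy $\pi$. Write
$r^\pi(s)=r(s,\pi(s))$ and $\calP_s=\calP_{s,\pi(s)}$, and let $\calP^\pi$ be
the matrix with rows $\calP_s^\top$. The matrix $I-\gamma\calP^\pi$ is
invertible, and the true value function is determined by
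\begin{equation}\label{eq:bellman}
(I-\gamma\calP^\pi)V^\pi=r^\pi .
\end{equation}

Let $\VaR_u(X)=\inf\{x:\Prob(X\le x)\ge u\}$. For $\alpha\in[0,1)$, the
left-tail CVaR of an integrable $X$ is
\begin{equation}\label{eq:cvar}
\cvar_\alpha(X)=\frac1{1-\alpha}\int_0^{1-\alpha}\VaR_u(X)\,\mathrm du .
\end{equation}
Like each quantile, it is monotone in $X$ and satisfies
$\cvar_\alpha(aX+b)=a\cvar_\alpha(X)+b$ for constants $a\ge0$ and $b$. For a
standard normal $Z$ with density $\phi$ and distribution function $\Phi$, the
relation $z\phi(z)=-\phi'(z)$ gives
\[
\cvar_\alpha(Z)=-\kappa,\qquad
\kappa:=\frac{\phi(\Phi^{-1}(\alpha))}{1-\alpha},
\]
where $\kappa=0$ if $\alpha=0$.

We write $\cvar_\alpha^{\psi}$ when the random element is a probability vector
$p\sim\operatorname{Dirichlet}(\psi)$ and everything else is held fixed. The
variable $p^\top v$ is either constant or atomless. For such variables
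\eqref{eq:cvar} equals $\E[X\mid X\le\VaR_{1-\alpha}(X)]$, the definition used
by \citet{wz25}.

Given Dirichlet posteriors with parameters $\psi_s$ for the rows $\calP_s$, the
Bayesian risk value function is the solution of
\begin{equation}\label{eq:brbellman}
V^{\psi,\pi}(s)=r^\pi(s)+\gamma\cvar_\alpha^{\psi_s}\bigl(p^\top V^{\psi,\pi}\bigr),
\qquad s\in\calS .
\end{equation}
Since $|p^\top v-p^\top w|\le\|v-w\|_\infty$, the two properties of CVaR above
make the right side a $\gamma$-contraction in the supremum norm. This
contraction maps $0$ to $r^\pi$. The solution therefore exists, is unique, and
for every data set satisfies
\begin{equation}\label{eq:bound}
\|V^{\psi,\pi}\|_\infty\le B:=\frac{\|r^\pi\|_\infty}{1-\gamma}.
\end{equation}

\section{Weak Convergence of the Bayesian Risk Value Function}

We work under the sampling conditions of \citet{wz25}.

\begin{assumption}\label{ass}\
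\begin{enumerate}
\item The data for the pair $(s,a)$ are the first $N_{s,a}$ terms of an i.i.d.\
sequence of successor states with law $\calP_{s,a}$. The sequences for different
pairs are independent.
\item As the total size $N=\sum_{s,a}N_{s,a}$ tends to infinity, each
$N_s:=N_{s,\pi(s)}$ satisfies $N_s/N\to\bar n_s$ almost surely, for a constant
$\bar n_s>0$.
\item Each transition vector has the prior
$\operatorname{Dirichlet}(1,\dots,1)$.
\end{enumerate}
\end{assumption}

Thus $\psi_s(j)$ is one plus the number of observed transitions from
$(s,\pi(s))$ to $j$. The sizes $N_{s,a}$ may be random and may depend on the
observations. No entry of $\calP^\pi$ is required to be positive.

\begin{theorem}[Weak convergence; \citealp{wz25}]\label{thm}
Under Assumption~\ref{ass}, for every $\alpha\in[0,1)$,
\[
\sqrt N\,(I-\gamma\calP^\pi)(V^{\psi,\pi}-V^\pi)\ \Rightarrow\
\mathcal N\bigl(\gamma\lambda^\pi,\ \diag((\gamma\sigma^\pi)^2)\bigr),
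\]
where, for $s\in\calS$,
\[
\lambda^\pi(s)=-\frac{\sigma_s^\pi}{1-\alpha}\,\phi(\Phi^{-1}(\alpha)),
\qquad
(\sigma_s^\pi)^2=\frac1{\bar n_s}(V^\pi)^\top
\bigl(\diag(\calP_s)-\calP_s\calP_s^\top\bigr)V^\pi .
\]
A normal law with variance zero is understood as a point mass.
\end{theorem}

The two parameters of the limit have different origins. The variance comes from
the fluctuation of the posterior mean around $\calP_s$. The shift comes from the
spread of the posterior around its own mean. Both are governed by the same
covariance matrix, which explains why $\sigma_s^\pi$ occurs twice.

\medskip
\noindent\textbf{Remark.}
The range of risk levels is printed as $(0,1]$ in \citet{wz25}. The endpoint
$\alpha=1$ has to be excluded: the formula for $\lambda^\pi$ is undefined there,
and no nontrivial limit exists. Indeed, the limit of \eqref{eq:cvar} as
$\alpha\uparrow1$ is the essential infimum, which for $p^\top v$ is
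$\min_jv(j)$ whatever the data. So $V^{\psi,\pi}$ becomes a fixed vector. If it
differs from $V^\pi$, the scaled error diverges. If it equals $V^\pi$, then
$\calP_s^\top V^\pi=\min_jV^\pi(j)$ for every $s$, and all $\sigma_s^\pi$
vanish.

\medskip
\noindent\textbf{Proof Outline of Theorem~\ref{thm}.}
By the two Bellman equations, coordinate $s$ of
$(I-\gamma\calP^\pi)(V^{\psi,\pi}-V^\pi)$ is exactly
$\gamma\cvar_\alpha^{\psi_s}((p-\calP_s)^\top V^{\psi,\pi})$. To first order,
the CVaR of a linear function of a Dirichlet vector is its mean minus $\kappa$
standard deviations, uniformly over bounded coefficients. By \eqref{eq:bound}
and the central limit theorem, both terms are $O_p(N^{-1/2})$, so
$V^{\psi,\pi}\to V^\pi$ in probability. Substituting this limit into the same
two terms gives the theorem. Appendix~\ref{app:proof} has the complete proof.

\begin{corollary}\label{cor}
If $\cvar_\alpha$ in \eqref{eq:brbellman} is replaced by $\VaR_\alpha$ with
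$\alpha\in(0,1)$, then Theorem~\ref{thm} holds with
$\lambda^\pi(s)=\Phi^{-1}(\alpha)\sigma_s^\pi$. Both versions remain true if
the data in Assumption~\ref{ass}.1 are replaced by the first $N$ transitions of
one trajectory under $\pi$.
\end{corollary}

The quantile version for trajectory data is Theorem~1 of \citet{swz26}.

\section{Conclusion}

The asymptotic normality of the Bayesian risk value function follows from an
exact Bellman identity, one limit for Dirichlet vectors, and the central limit
theorem for transition counts. Because the Dirichlet limit is uniform over
bounded value vectors, a single expansion gives both the rate of convergence and
the limiting distribution.

\begin{thebibliography}{99}
\small

\bibitem[Anscombe(1952)]{anscombe52}
F.~J. Anscombe. Large-sample theory of sequential estimation.
\emph{Proceedings of the Cambridge Philosophical Society}, 48:600--607, 1952.

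\bibitem[Billingsley(1961)]{billingsley61}
P.~Billingsley. Statistical methods in Markov chains.
\emph{Annals of Mathematical Statistics}, 32(1):12--40, 1961.

\bibitem[Iyengar(2005)]{iyengar05}
G.~N. Iyengar. Robust dynamic programming.
\emph{Mathematics of Operations Research}, 30(2):257--280, 2005.

\bibitem[Lin et~al.(2022)]{lrz22}
Y.~Lin, Y.~Ren, and E.~Zhou. Bayesian risk Markov decision processes.
\emph{Advances in Neural Information Processing Systems}, 35:17430--17442, 2022.

\bibitem[Lo(1987)]{lo87}
A.~Y. Lo. A large sample study of the Bayesian bootstrap.
\emph{Annals of Statistics}, 15(1):360--375, 1987.

\bibitem[Lobo et~al.(2023)]{lobo23}
E.~A. Lobo, C.~Cousins, Y.~Zick, and M.~Petrik. Percentile criterion
optimization in offline reinforcement learning.
\emph{Advances in Neural Information Processing Systems}, 36, 2023.

\bibitem[Pananjady and Wainwright(2019)]{pw19}
A.~Pananjady and M.~J. Wainwright. Instance-dependent $\ell_\infty$-bounds for
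policy evaluation in tabular reinforcement learning. arXiv:1909.08749, 2019.

\bibitem[Ray and van~der Vaart(2020)]{rv20}
K.~Ray and A.~van~der Vaart. On the Bernstein--von Mises theorem for the
Dirichlet process. arXiv:2008.01130, 2020.

\bibitem[Song et~al.(2026)]{swz26}
M.~Song, Y.~Wang, and E.~Zhou. Evolving robustness--exploration trade-off in
online reinforcement learning via quantile Bayesian risk MDPs.
arXiv:2605.24345, 2026.

\bibitem[van~der Vaart(1998)]{vdv98}
A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press,
1998.

\bibitem[Wang and Zhou(2023)]{wz23}
Y.~Wang and E.~Zhou. Bayesian risk-averse Q-learning with streaming
observations. \emph{Advances in Neural Information Processing Systems}, 36, 2023.

\bibitem[Wang and Zhou(2025)]{wz25}
Y.~Wang and E.~Zhou. Online Bayesian risk-averse reinforcement learning.
arXiv:2509.14077, 2025.

\bibitem[Wu et~al.(2018)]{wzz18}
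D.~Wu, H.~Zhu, and E.~Zhou. A Bayesian risk approach to data-driven stochastic
optimization: Formulations and asymptotics.
\emph{SIAM Journal on Optimization}, 28(2):1588--1612, 2018.

\bibitem[Zhou and Xie(2015)]{zx15}
E.~Zhou and W.~Xie. Simulation optimization when facing input uncertainty.
In \emph{2015 Winter Simulation Conference}, pages 3714--3724, 2015.

\end{thebibliography}

\appendix

\section{Facts from Probability}

Besides the i.i.d.\ central limit theorem, L\'evy's continuity theorem, and
Slutsky's lemma, we use the following textbook facts.
\begin{enumerate}
\item[(F1)] A Gamma variable with shape $a>0$ and scale $1$ has mean $a$,
variance $a$, and characteristic function $(1-\mathrm it)^{-a}$. If the $G_j$
are independent such variables with shapes $\psi(j)$, then
$G/\sum_jG_j\sim\operatorname{Dirichlet}(\psi)$.
\item[(F2)] Under Lebesgue measure on $(0,1)$, the function
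$u\mapsto\VaR_u(X)$ has the law of $X$. If $X_n\Rightarrow X$, then
$\VaR_u(X_n)\to\VaR_u(X)$ at every continuity point of this function
\citep[Section~21.1]{vdv98}.
\item[(F3)] (Vitali) A sequence that is bounded in $L^2(0,1)$ and converges
pointwise also converges in $L^1(0,1)$.
\item[(F4)] (Kolmogorov) Partial sums $S_k$ of independent centered variables
satisfy $\Prob(\max_{k\le n}|S_k|>x)\le\E[S_n^2]/x^2$ for $x>0$.
\end{enumerate}

\section{Technical Proofs}\label{app:proof}

\subsection{Proof of Theorem~\ref{thm}}

For a probability vector $q$ on $\calS$, define the continuous function
$\sd_q\ge0$ by
\[
\sd_q(v)^2=\sum_jq(j)\bigl(v(j)-q^\top v\bigr)^2
=v^\top\bigl(\diag(q)-qq^\top\bigr)v .
\]
Then $\sigma_s^\pi=\sd_{\calP_s}(V^\pi)/\sqrt{\bar n_s}$ and
$\lambda^\pi(s)=-\kappa\sigma_s^\pi$. For a Dirichlet parameter $\psi$, put
$m=\sum_j\psi(j)$ and $\bar\psi=\psi/m$. Define $m_s$ and $\bar\psi_s$ from
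$\psi_s$ in the same way. In the first lemma, $\psi$ is deterministic.

\begin{lem}\label{lem:dirichlet}
Let $q$ be any probability vector on $\calS$. As $m\to\infty$ and
$\bar\psi\to q$,
\[
R_q(\psi):=\sup_{\|v\|_\infty\le B}
\Bigl|\sqrt m\,\cvar_\alpha^{\psi}\bigl((p-\bar\psi)^\top v\bigr)
+\kappa\sd_q(v)\Bigr|\ \longrightarrow\ 0 .
\]
\end{lem}

\begin{proof}
Put $X=\sqrt m\,(p-\bar\psi)^\top v$. The ball is compact and $\sd_q$ is
continuous, so it suffices to prove $\cvar_\alpha(X)\to-\kappa\sd_q(w)$ along
every sequence of pairs $(\psi,v)$ with $m\to\infty$, $\bar\psi\to q$, and
$v\to w$ in the ball.

Write $p=G/\sum_jG_j$ as in (F1), and let $Y=(G-\psi)/\sqrt m$. Substituting
$G=\psi+\sqrt m\,Y$ into $G=p\sum_jG_j$ gives
\begin{equation}\label{eq:gamma}
\sqrt m\,(p-\bar\psi)=Y-p\sum_jY_j,
\qquad\text{hence}\qquad
X=\sum_jY_j\bigl(v(j)-p^\top v\bigr).
\end{equation}
We have $\E\sum_jY_j^2=\sum_j\psi(j)/m=1$. The first equality in
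\eqref{eq:gamma} therefore gives $p\to q$ in probability, and the second gives
$\E X^2\le4B^2|\calS|$ by the Cauchy--Schwarz inequality.

The $Y_j$ are independent, and for each fixed $t$,
\[
\E\,\mathrm e^{\mathrm itY_j}
=\exp\Bigl\{-\psi(j)\Bigl[\log\Bigl(1-\frac{\mathrm it}{\sqrt m}\Bigr)
+\frac{\mathrm it}{\sqrt m}\Bigr]\Bigr\}
=\exp\Bigl\{-\frac{\bar\psi(j)t^2}{2}+O(m^{-1/2})\Bigr\}.
\]
Thus $Y\Rightarrow\mathcal N(0,\diag(q))$, whether or not $q$ has zero entries.
Slutsky's lemma applied to \eqref{eq:gamma} yields
$X\Rightarrow\mathcal N(0,\sd_q(w)^2)$. By (F2),
\begin{equation}\label{eq:quantile}
\VaR_u(X)\to\sd_q(w)\,\Phi^{-1}(u)\qquad\text{for every }u\in(0,1).
\end{equation}
Since $\int_0^1\VaR_u(X)^2\,\mathrm du=\E X^2$ is bounded, (F3) allows us to
average \eqref{eq:quantile} over $u\in(0,1-\alpha)$. This gives
$\cvar_\alpha(X)\to-\kappa\sd_q(w)$.
\end{proof}

The second lemma is the classical central limit theorem for transition counts.
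We include the proof because the sample sizes may be random.

\begin{lem}\label{lem:counts}
Under Assumption~\ref{ass}, the vectors $D_s:=\sqrt N(\bar\psi_s-\calP_s)$,
$s\in\calS$, converge jointly in distribution to independent centered normal
vectors with covariance matrices $\Sigma_s/\bar n_s$, where
$\Sigma_s=\diag(\calP_s)-\calP_s\calP_s^\top$.
\end{lem}

\begin{proof}
Let $M_s(k)$ be the count vector of the first $k$ successors of $(s,\pi(s))$,
minus its mean $k\calP_s$, and put $k_s=\lfloor\bar n_sN\rfloor$. The vectors
$M_s(k_s)/\sqrt N$ are independent and converge to
$\mathcal N(0,\bar n_s\Sigma_s)$ by the i.i.d.\ central limit theorem. For
$\varepsilon,\delta>0$, applying (F4) to each coordinate on each side of $k_s$
gives
\[
\Prob\bigl(\|M_s(N_s)-M_s(k_s)\|_\infty>\varepsilon\sqrt N\bigr)
\le\Prob\bigl(|N_s-k_s|>\delta N\bigr)+2|\calS|\delta/\varepsilon^2 .
\]
Letting $N\to\infty$ and then $\delta\to0$ shows that the vectors
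$M_s(N_s)/\sqrt N$ have the same joint limit. Finally, $m_s=N_s+|\calS|$, so
$N/m_s\to1/\bar n_s$, and
\[
D_s=\frac N{m_s}\cdot\frac{M_s(N_s)+\mathbf 1-|\calS|\calP_s}{\sqrt N}.
\]
Slutsky's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Write $V_N=V^{\psi,\pi}$. By \eqref{eq:bellman} and \eqref{eq:brbellman},
\begin{equation}\label{eq:identity}
\begin{aligned}
\bigl[(I-\gamma\calP^\pi)(V_N-V^\pi)\bigr](s)
&=V_N(s)-r^\pi(s)-\gamma\calP_s^\top V_N\\
&=\gamma(\bar\psi_s-\calP_s)^\top V_N
+\gamma\cvar_\alpha^{\psi_s}\bigl((p-\bar\psi_s)^\top V_N\bigr).
\end{aligned}
\end{equation}
By \eqref{eq:bound}, for every data set the last CVaR differs from
$-\kappa\sd_{\calP_s}(V_N)/\sqrt{m_s}$ by at most
$R_{\calP_s}(\psi_s)/\sqrt{m_s}$. Now $m_s/N\to\bar n_s>0$, and
$\bar\psi_s\to\calP_s$ in probability by Lemma~\ref{lem:counts}. Hence
$R_{\calP_s}(\psi_s)\to0$ in probability by Lemma~\ref{lem:dirichlet}, and
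\begin{equation}\label{eq:expansion}
\sqrt N\,\bigl[(I-\gamma\calP^\pi)(V_N-V^\pi)\bigr](s)
=\gamma D_s^\top V_N-\frac{\gamma\kappa}{\sqrt{\bar n_s}}\sd_{\calP_s}(V_N)
+o_p(1).
\end{equation}

The right side is $O_p(1)$, because $D_s=O_p(1)$ and $\|V_N\|_\infty\le B$.
Since $I-\gamma\calP^\pi$ is invertible, it follows that $V_N\to V^\pi$ in
probability. Replacing $V_N$ by $V^\pi$ on the right side of
\eqref{eq:expansion} therefore changes it by $o_p(1)$, and it becomes
\[
\gamma D_s^\top V^\pi+\gamma\lambda^\pi(s)+o_p(1).
\]
By Lemma~\ref{lem:counts},
$(D_s^\top V^\pi)_{s\in\calS}\Rightarrow\mathcal N(0,\diag((\sigma^\pi)^2))$,
which proves the theorem.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
Outside Lemma~\ref{lem:dirichlet}, we used only that CVaR is monotone and
commutes with nondecreasing affine maps. The quantile $\VaR_\alpha$ has both
properties. Stopping the proof of that lemma at \eqref{eq:quantile}, with
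$u=\alpha$, proves it for $\VaR_\alpha$ with $\Phi^{-1}(\alpha)$ in place of
$-\kappa$. This gives the first claim.

For the second, draw independent i.i.d.\ sequences with laws $\calP_s$, one for
each state. Generate a trajectory by using the $i$th term of the sequence for
$s$ at the $i$th departure from $s$. Each step reads a previously unused term,
so the trajectory is a Markov chain with transition matrix $\calP^\pi$. Its
first $N$ transitions use exactly the first $N_s$ terms of the sequence for each
$s$. These data satisfy Assumption~\ref{ass}.1, in which the sample sizes may
depend on the observations.
\end{proof}

\end{document}
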